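\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\NN}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Lipschitz Regression\\ in an Arbitrary Norm under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Guarantees for Lipschitz regression on metric spaces are usually stated through the volume of small balls, so on $\R^d$ they are exponential in $d$ for every norm. We show that, for every norm and every Gaussian design, the $L^2$ sample complexity is governed instead by two linear invariants. One is the entropy $D$ of the dual ball, which is the cost of linear regression. The other is the largest dimension $m$ of a subspace on which the norm is comparable to the Euclidean norm of the design.

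Our main result is that $(1+D)\big((m+2)/\eps\big)^{O(1/\eps^2)}$ samples give accuracy $\eps$, where $D$ and $m$ are read at scales polynomial in $\eps$. The ambient dimension does not appear. The proof rests on a junta theorem for arbitrary norms: every Lipschitz function is $\eps$-close to a function of $\big((m+2)/\eps\big)^{O(1/\eps^2)}$ linear forms. Our secondary results concern optimality. 1) \textit{Samples:} for every norm, both invariants are necessary, and the exponent $\eps^{-2}$ is correct up to logarithms. 2) \textit{Features:} a family of norms has a dimension-free junta theorem if and only if $m$ stays bounded at every scale. 3) \textit{Linear formulas:} kernel methods are governed by a third invariant, which can be exponentially larger.
\end{abstract}

\section{Introduction}

We wish to recover a function $f$, known only to be Lipschitz, from observations
\begin{equation}\label{eq:model}
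Y_n=f(X_n)+\zeta_n,\qquad n=1,\dots,N,
\end{equation}
with i.i.d.\ inputs $X_n$ and independent noise $\zeta_n$. The metric carries all the prior information in this problem. The $\ell^\infty$ norm expresses robustness to a small change in every coordinate. Matrix and tensor inputs come with operator norms, and functional inputs with the norm of a Banach space.

Hong, Ghoukasian and Kratsios~\cite{HGK} give a closed-form estimator, built from local averages and McShane--Whitney envelopes, that works on general metric spaces. If balls of radius $r$ have mass at least $ar^s$, it recovers $f$ uniformly from $\widetilde O(\eps^{-(s+2)})$ samples. For a design with a density on $\R^d$ one must take $s\ge d$, whichever norm is used. For prediction, that is, for $L^2$ loss, volume can be far too pessimistic: with the Euclidean norm and a standard Gaussian design, $d^{O(1/\eps^2)}$ samples suffice~\cite{BK}.

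Which property of the metric, then, sets the cost of Lipschitz regression? We answer this for all norms under Gaussian design.

\subsection{Main Contributions}

After a linear change of variables, the design is standard Gaussian and the norm satisfies $\|x\|\le|x|$, where $|\cdot|$ is the Euclidean norm.

\paragraph{The two invariants}
Let $D(\delta)$ be the Euclidean $\delta$-entropy of the dual unit ball. It measures the cost of learning the \emph{linear} $1$-Lipschitz functions. Let $m(\delta)$ be the largest dimension of a subspace on which $\|x\|\ge\delta|x|$. Theorem~\ref{thm:main} bounds the number $\NN(\eps)$ of samples needed for $L^2$ accuracy $\eps$ by
\begin{equation}\label{eq:intro}
\NN(\eps)\le\big(1+D(\eps/16)\big)\Big(\frac{m(\eps^C)+2}{\eps}\Big)^{C/\eps^2},
\end{equation}
with a universal constant $C$. Thus, at fixed accuracy, only Euclidean subspaces can make Lipschitz regression much harder than linear regression. For instance, if $Z$ is any Gaussian vector of weak variance at most one in any separable Banach space, then $\big((\E\|Z\|+2)/\eps\big)^{C/\eps^2}$ samples suffice.

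\paragraph{A junta theorem for every norm}
Theorem~\ref{thm:junta} shows that every $1$-Lipschitz function is $\eps$-close to a multi-index function. The number of indices is at most the second factor in~\eqref{eq:intro}. Neither sparsity nor a preferred basis is assumed.

\subsection{Secondary Contributions: Optimality}

\paragraph{Both invariants are necessary}
For every norm, $\NN(\eps)\ge D(4\eps)-2$. Moreover, for fixed $\delta$ and large $m(\delta)$, one needs at least $m(\delta)^{\widetilde\Omega(\delta^2/\eps^2)}$ samples (Theorem~\ref{thm:lower}). The hard instances are McShane--Whitney envelopes with random labels.

\paragraph{The number of features}
A dimension-free junta theorem holds exactly when $m$ is bounded at each scale (Corollary~\ref{cor:dich}). The exponent $\eps^{-2}$ in the number of indices is sharp (Proposition~\ref{prop:sharp}).

\paragraph{The price of a linear formula}
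Estimators that are linear in the labels, such as kernel ridge regression, depend on the Gelfand numbers of the norm (Proposition~\ref{prop:linear}). They can need order $d$ samples where order $\log d$ suffice.

\subsection{Related Research}

Lipschitz regression on general metric spaces is studied in~\cite{GKK,HGK} through doubling or volume exponents. Bizeul and Klartag~\cite{BK} obtain entropy and minimax bounds under log-concave designs for the Euclidean norm. Their upper bounds use projection onto all polynomials of low degree.

The closest structural result is due to Austin~\cite{Aus}, following Friedgut~\cite{Fri}. He shows that $\ell^\infty$-Lipschitz functions on connected and locally connected product spaces are close to functions of boundedly many coordinates, and he notes the analogue for the standard Gaussian measure. Eskenazis and Ivanisvili~\cite{EI} learn bounded low-degree polynomials on the discrete cube from logarithmically many samples. Active subspace methods~\cite{CDW} give a multi-index approximation \emph{provided that} the gradient covariance has a decaying spectrum. Eldan~\cite{Eld} uses the Gaussian width of the set of gradients to describe Gibbs measures, at an accuracy that grows with the dimension.

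\paragraph{The gap: norms without coordinates}
The argument of~\cite{Aus} sorts independent coordinates by their influence. It does not apply to correlated designs or to a general norm, and we know of no earlier criterion for such cases. We replace it with a degree-halving recursion that is invariant under rotations.

\paragraph{Ideas taken from elsewhere}
Halving the degree by splitting the variables is used on the discrete cube by Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS}. Proposition~\ref{prop:rank} is an approximate relative of the inequalities between slice ranks of tensors in~\cite{BCLSZ}. Lemma~\ref{lem:square} imitates the decoding of a product code from a few of its columns. We also use column sampling~\cite{FKV} and Pisier's approximation of the first-order projection by a mixture of Markov operators~\cite{Pis}.

\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes notation. Sections~\ref{s:main} and~\ref{s:opt} state the upper and lower bounds, and Section~\ref{s:app} gives applications. Appendix~\ref{s:facts} lists the standard facts we use, and Appendix~\ref{s:proofs} contains the proofs.

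\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\gamma$ for the standard Gaussian measure, $X$ for a vector with law $\gamma$, and $\|\cdot\|_p$ for $L^p(\gamma)$ norms. For a subspace $E$, $P_E$ is the orthogonal projection and $S_E$ is the Euclidean unit sphere. A $\rho$-net of a set is a \emph{subset} within distance $\rho$ of each of its points. The $\rho$-entropy is the logarithm of the least size of a $\rho$-net.

\begin{assumption}[Gaussian normed space]\label{ass}
The space $\R^d$ carries a norm, or a seminorm, with $\|x\|\le|x|$. In~\eqref{eq:model}, the inputs have law $\gamma$ and the noise is standard normal.
\end{assumption}

This covers every centred Gaussian design $Z=AX$ in a finite-dimensional normed space: give $x$ the norm of $Ax$. The inequality $\|x\|\le|x|$ is a choice of scale. It says that $Z$ has \emph{weak variance} at most one, meaning that each functional of norm one has variance at most one.

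The dual ball and the model class are
\begin{align*}
K&=\{v:\ip vx\le\|x\|\text{ for all }x\},\\
\F&=\{f:|f(x)-f(y)|\le\|x-y\|\text{ for all }x,y,\ \E f(X)=0\}.
\end{align*}
Then $K$ lies in the Euclidean unit ball, and each $f\in\F$ has $\nabla f\in K$ almost everywhere.

\begin{definition}[Linear invariants]
For $\delta>0$:
\begin{enumerate}
\item[(i)] $D(\delta)$ is the $\delta$-entropy of $K$ in the Euclidean norm;
\item[(ii)] $m(\delta)$ is the largest dimension of a subspace on which $\|x\|\ge\delta|x|$;
\item[(iii)] $g(\delta)$ is the least codimension of a subspace on which $\|x\|\le\delta|x|$.
\end{enumerate}
\end{definition}

The last two count the Bernstein and Gelfand numbers of the identity from $(\R^d,|\cdot|)$ to $(\R^d,\|\cdot\|)$. If $E$ is a subspace as in (ii), then $P_EK$ contains the ball of radius $\delta$ in $E$, by Hahn--Banach. Comparing volumes gives
\begin{equation}\label{eq:mD}
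m(\delta)\le2D(\delta/2).
\end{equation}

\begin{definition}[Nonlinear complexities]
For $\eps>0$:
\begin{enumerate}
\item[(i)] $\NN(\eps)$ is the least $N\ge1$ for which some estimator has $\sup_{f\in\F}\E\|\hat f-f\|_2^2\le\eps^2$;
\item[(ii)] $H(\eps)$ is the $\eps$-entropy of $\F$ in $L^2(\gamma)$;
\item[(iii)] $r(\eps)$ is the least $r$ such that each $f\in\F$ has a subspace $E$ with $\dim E\le r$ and $\|f-f_E\|_2\le\eps$, where $f_E=\E[f(X)\mid P_EX]$.
\end{enumerate}
\end{definition}

\section{Reconstruction Guarantees}\label{s:main}

Assumption~\ref{ass} is in force throughout, and $0<\eps\le1/2$.

\begin{theorem}[Lipschitz regression in an arbitrary norm]\label{thm:main}
There is a universal constant $C$ such that
\[
\max\{H(\eps/2),\NN(\eps)\}\le\big(1+D(\eps/16)\big)\Big(\frac{m(\eps^C)+2}{\eps}\Big)^{C/\eps^2}.
\]
The bound is attained by least squares over a finite net of $\F$.
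\end{theorem}

\begin{theorem}[Junta theorem for an arbitrary norm]\label{thm:junta}
There is a universal constant $C$ such that
\[
r(\eps)\le\Big(\frac{m(\eps^C)+2}{\eps}\Big)^{C/\eps^2}.
\]
The subspace $E$ can be spanned by at most this many points of any prescribed $(\eps/8)$-net of $K$.
\end{theorem}

\subsection{Discussion and Implications}

Theorem~\ref{thm:main}, inequality~\eqref{eq:mD} and Theorem~\ref{thm:lower}(i) below give
\begin{equation}\label{eq:poly}
D(4\eps)-2\le\NN(\eps)\le\Big(\frac{D(\eps^C)+2}{\eps}\Big)^{C/\eps^2}.
\end{equation}
By Lemma~\ref{lem:stat}, $D$ is the sample complexity of linear regression over $K$, up to powers of $\eps$ and constant changes of scale. So the linear and Lipschitz problems are polynomially equivalent. For example, along any sequence of norms, one of them needs only $(\log d)^{O(1)}$ samples at every fixed accuracy if and only if the other does. The same holds with $d^{o(1)}$ samples.

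Theorem~\ref{thm:main} is much stronger than~\eqref{eq:poly} when $m\ll D$, since $D$ is paid for only once.

\section{Optimality Guarantees}\label{s:opt}

\subsection{Complexity: Samples}

The next bounds hold for each individual norm.

\begin{theorem}[Both invariants are necessary]\label{thm:lower}
There is a universal constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $\NN(\eps)+2\ge D(4\eps)$.
\item[(ii)] Let $0<\delta\le1$ and let $k\ge1$ be an integer. If $\eps\le c\delta/\big(\sqrt k\log(2k/\delta)\big)$, then
\[
\NN(\eps)+2\ge\eps^2\Big(\frac{c\,m(\delta)}{k^4}\Big)^k
\qquad\text{and}\qquad r(\eps)+1\ge c\,\eps^2m(\delta).
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$ and small $\eps$, one may take $k$ of order $\delta^2/(\eps\log(1/\eps))^2$. This matches the exponent in Theorem~\ref{thm:main} up to the logarithm.

\subsection{Complexity: Features}

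Theorems~\ref{thm:main}, \ref{thm:junta} and~\ref{thm:lower} immediately give the following.

\begin{cor}[Dichotomy]\label{cor:dich}
Every family of Gaussian normed spaces falls under exactly one of two cases.
\begin{enumerate}
\item[(a)] For each $\delta$, $m(\delta)$ is bounded over the family. Then each $r(\eps)$ is bounded, and $D(4\eps)-2\le\NN(\eps)\le C_\eps(1+D(\eps/16))$, with $C_\eps$ uniform over the family.
\item[(b)] Some $m(\delta)$ is unbounded. Then $r(\eps)$ is unbounded for small $\eps$. For each $k$ there are $\eps,c_k>0$ such that $\NN(\eps)+2\ge c_k\,m(\delta)^k$ throughout the family.
\end{enumerate}
\end{cor}

One might expect a number of features proportional to $m$ to be enough. It is not.

\begin{proposition}[The exponent in Theorem~\ref{thm:junta} is sharp]\label{prop:sharp}
For $k\ge1$ and $n\ge Ck$, there is a Gaussian normed space with $m(\delta)\le Ckn/\delta^2$ for all $\delta$, and with $r(c/\sqrt k)\ge\frac ck\binom nk$.
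\end{proposition}

\subsection{Complexity: Linear Formulas}

Define $\NN_{\rm lin}$ like $\NN$, but allow only estimators of the form
\[
\hat f=\sum_{n=1}^NY_n\,\kappa_n(\,\cdot\,;X_1,\dots,X_N).
\]
These include kernel ridge regression, Nadaraya--Watson and nearest neighbours, with any tuning that does not use the labels.

\begin{proposition}[Linear estimators]\label{prop:linear}
We have
\[
\tfrac12\,g(2\sqrt\eps)\le\NN_{\rm lin}(\eps)\le\big(g(\eps/2)+2\big)^{C/\eps^2}.
\]
\end{proposition}

\section{Applications}\label{s:app}

\subsection{Gaussian Inputs in a Banach Space}

\begin{cor}\label{cor:banach}
Let the design be a centred Gaussian vector $Z$ of weak variance at most one in a separable Banach space. Then
\[
\NN(\eps)\le\Big(\frac{\E\|Z\|+2}{\eps}\Big)^{C/\eps^2}.
\]
\end{cor}

\subsection{Correlated Coordinates, Groups and Tensors}

\begin{cor}\label{cor:ex}
The following bounds hold.
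\begin{enumerate}
\item[(i)] For the $\ell^p$ norm with $2<p\le\infty$, and design $\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}\le1$,
\[
r(\eps)\le\eps^{-C_p/\eps^2},\qquad\NN(\eps)\le\eps^{-C_p/\eps^2}\log(2d).
\]
\item[(ii)] For the $\ell^\infty$ norm, and any $\Sigma$ whose diagonal entries are at most one, $\NN(\eps)\le(\log(3d)/\eps)^{C/\eps^2}$.
\item[(iii)] For the norm $\max_{j\le b}|x_j|$ on $(\R^s)^b$, $\NN(\eps)\le(s/\eps)^{C/\eps^2}\log(2b)$.
\item[(iv)] For the injective norm on $(\R^s)^{\otimes t}$, $\NN(\eps)\le(st/\eps)^{C/\eps^2}$.
\end{enumerate}
In (i) with $\Sigma=I$, and in (iii) and (iv), $\NN_{\rm lin}(1/8)\ge d/4$, where $d$ is the ambient dimension.
\end{cor}

Theorem~\ref{thm:main} also holds for the uniform design on $[0,1]^d$ whenever the norm is monotone in the absolute values of the coordinates. Indeed, the normal distribution function, applied to each coordinate, is then a $1$-Lipschitz injection that carries $\gamma$ to the uniform measure.

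\section{Conclusion}

Under Gaussian design, the cost of Lipschitz regression in any norm splits into the cost of linear regression and the cost of the Euclidean subspaces of the norm. Our characterization has two limits. The upper and lower bounds read $m$ at polynomially related scales, so they do not give $\NN(\eps)$ up to a constant factor. Also, the estimator in Theorem~\ref{thm:main} searches a finite net, and we make no claim about its running time.

\appendix
\section{Additional Technical Background}\label{s:facts}

Let $Q_k$ be the orthogonal projection onto polynomials of degree at most $k$. For $|t|\le1$, let $T_t\Psi(x)=\E\Psi(tx+\sqrt{1-t^2}X)$. This operator multiplies the $j$-th Hermite component by $t^j$. Both operators act coordinatewise on vector-valued functions. We use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Hermite analysis}~\cite{Jan,LT}. A scalar- or vector-valued polynomial $p$ of degree at most $k$ has $\|p\|_4\le3^{k/2}\|p\|_2$. The Poincar\'e inequality gives $\|f-f_E\|_2\le\|P_{E^\perp}\nabla f\|_2$. We have $\nabla Q_kf=Q_{k-1}\nabla f$ and $Q_k(f_E)=(Q_kf)_E$. Each $f\in\F$ satisfies $\|f\|_2\le1$, $\|f\|_4\le C$ and $\|f-Q_kf\|_2\le k^{-1/2}$.

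\item[(F2)] \emph{Sudakov--Fernique}~\cite{Vit}. Let $U,V$ be finite centred Gaussian processes with $\E(U_z-U_{z'})^2\le\E(V_z-V_{z'})^2$. Then $\E\max_z(U_z+b_z)\le\E\max_z(V_z+b_z)$ for all constants $b_z$. We also use Sudakov's bound $D(\delta)\le C(\E\|X\|)^2/\delta^2$~\cite{LT}.

\item[(F3)] \emph{Gordon}~\cite{Gor}. Let $q\le\tau|\cdot|$ be a seminorm on $\R^d$, and let $\Gamma$ be a $d\times l$ standard Gaussian matrix. Then
\[
\E q(X)-\tau\sqrt l\le\E\min_{|u|=1}q(\Gamma u)\le\E\max_{|u|=1}q(\Gamma u)\le\E q(X)+\tau\sqrt l.
\]

\item[(F4)] \emph{Milman}~\cite{MS}. Let $G\subset S^{m-1}$ have normalized measure at least $1/2$, and let $0<\eta<1$. Then some subspace of dimension $\lfloor c\eta^3m\rfloor$ has its whole unit sphere within distance $\eta$ of $G$.

\item[(F5)] \emph{Maurey}~\cite{Mau}. The absolutely convex hull of $J$ vectors of norm at most $\lambda$ in a Hilbert space has $\rho$-entropy at most $\lceil\lambda^2/\rho^2\rceil\log(2J)$.

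\item[(F6)] \emph{V.~Markov}~\cite{Riv}. A polynomial $p$ of degree at most $L$ satisfies $|p^{(j)}(0)|\le L^j\max_{[-1,1]}|p|$.

\item[(F7)] \emph{Spherical harmonics}~\cite{AH}. For $n\ge3$, the harmonics of degree $k$ on $S^{n-1}$ form a space of dimension $n_k\ge\binom nk$. Let $\varphi(z)\in\R^{n_k}$ list an orthonormal basis, divided by $\sqrt{n_k}$. Then $\ip{\varphi(z)}{\varphi(z')}=\mathsf P_k(\ip z{z'})$, where $\mathsf P_k(1)=1$. On $[-1,1]$ we have $|\mathsf P_k|\le1$ and $|\mathsf P_k'|\le k(k+n-2)/(n-1)$.
\end{enumerate}

\section{Proofs}\label{s:proofs}

We write a Gaussian vector as $(x+y)/\sqrt2$ and regard a function of it as a matrix. Its \emph{rows} are the functions of $x$ obtained by fixing $y$, and its \emph{columns} are the functions of $y$ obtained by fixing $x$. Control of the rows and columns up to degree $k$ will control the function up to degree almost $2k$. Each such step squares the complexity and multiplies the error by a constant.

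\subsection{Step 1: Two Lemmas on Hermite Projections}

Put $\widetilde\Psi(x,y)=\Psi((x+y)/\sqrt2)$. Superscripts show the variable on which an operator acts. Define
\[
k^+=2k+1-\lfloor\sqrt k\rfloor,\qquad k_0=1,\qquad k_{i+1}=k_i^+.
\]

\begin{lem}[Splitting]\label{lem:split}
For $k\ge1$ and every scalar- or vector-valued $\Psi\in L^2(\gamma)$,
\[
\|Q_k^xQ_k^y\widetilde\Psi\|_2\ge c\,\|Q_{k^+}\Psi\|_2.
\]
Moreover, $c2^i\le k_i\le2^i$.
\end{lem}

\begin{proof}
Let $\Psi_j$ be the Hermite components of $\Psi$. We have
\[
\ip{\widetilde\Psi}{T_s^xT_t^y\widetilde\Psi}=\sum_j\Big(\frac{s+t}2\Big)^j\|\Psi_j\|_2^2.
\]
Comparing coefficients gives
\[
\|Q_k^xQ_k^y\widetilde\Psi\|_2^2=\sum_j\mathbb P\big(j-k\le\operatorname{Bin}(j,\tfrac12)\le k\big)\|\Psi_j\|_2^2.
\]
Let $j\le k^+$. Then $j\le2k$, and the interval $[j-k,k]$ is centred at $j/2$ and contains at least $\lfloor\sqrt k\rfloor$ integers. By Stirling's formula, its probability is at least $c$.

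Next, $3k/2\le k^+\le2k$ and $k^+\ge2k(1-1/(2\sqrt k))$. Hence
\[
2^i\ge k_i\ge2^i\prod_{j\ge0}\big(1-\tfrac12(2/3)^{j/2}\big)\ge c2^i.\qedhere
\]
\end{proof}

\begin{lem}[Projections as mixtures]\label{lem:mix}
For $0\le j\le L$ there is a signed measure $\nu_j$ on $[-\frac12,\frac12]$ with total variation $|\nu_j|\le(2L)^j/j!$ and $\int t^l\,d\nu_j=\mathbf 1_{l=j}$ for $0\le l\le L$.

Consequently, for $k\ge1$ and $0<\rho\le1$ there is a signed measure $\nu$ with $|\nu|\le(2^k/\rho)^C$ and $\|Q_k-\int T_t\,d\nu\|_{L^2\to L^2}\le\rho$.
\end{lem}

\begin{proof}
Consider polynomials of degree at most $L$, with the uniform norm on $[-\frac12,\frac12]$. By (F6), the $j$-th coefficient is a functional of norm at most $(2L)^j/j!$. The Hahn--Banach and Riesz theorems give $\nu_j$.

For $L\ge k$, the measure $\nu=\sum_{j\le k}\nu_j$ has $|\nu|\le8^ke^{L/4}$. The operator $\int T_t\,d\nu$ agrees with $Q_k$ up to degree $L$, and has norm at most $2^{-L}|\nu|$ on higher degrees. Take $L=\lceil C(k+\log(1/\rho))\rceil$.
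\end{proof}

\subsection{Step 2: Maps into $K$ Have Low Rank at Low Degree}

In Steps 2 and 3 we fix $0<\delta\le1/2$ and an integer $m$, and consider all Gaussian normed spaces with $m(\delta)\le m$. This class is closed under passing to subspaces. Let $A\ge2$ be a sufficiently large universal constant, and set
\[
M=\frac{m+2}\delta,\qquad d_i=M^{10\cdot2^i},\qquad e_i=2A^i\delta.
\]
We only use indices $i$ with $2^i\le1/\delta$.

\begin{lem}[Degree one]\label{lem:one}
For every measurable $\Phi:\R^d\to K$ there is a subspace $V$ with $\dim V\le2(m+1)\delta^{-4}$ and $\|P_{V^\perp}Q_1\Phi\|_2\le2\delta$.
\end{lem}

\begin{proof}
Write $Q_1\Phi(x)=b+Bx$, where $B=\E[\Phi(X)X^\top]$ and $\|B\|_{\rm HS}\le1$. Put $l=m+1$ and $\tau=\delta^2/\sqrt l$. Let $V$ be spanned by $b$ and the left singular vectors of $B$ with singular value above $\tau$. Then $\dim V\le1+\tau^{-2}$.

The matrix $B'=P_{V^\perp}B$ has operator norm at most $\tau$. We must bound $\alpha=\|B'\|_{\rm HS}$. Since $\Phi$ takes values in $K$,
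\[
\E\|B'X\|\ge\E\ip{\Phi(X)}{B'X}=\alpha^2.
\]
Apply (F3) to the seminorms $\|B'\cdot\|$ and $|B'\cdot|$. This gives
\[
\E\Big[\min_{|u|=1}\|B'\Gamma u\|-\delta\max_{|u|=1}|B'\Gamma u|\Big]\ge\alpha^2-\delta^2-\delta(\alpha+\delta^2).
\]
If $\alpha>2\delta$, the right side is positive. For some $\Gamma$, the range of $B'\Gamma$ then has dimension $m+1$, and $\|x\|\ge\delta|x|$ on it. This contradicts $m(\delta)\le m$.
\end{proof}

\begin{proposition}[Higher degrees]\label{prop:rank}
For every measurable $\Phi:\R^d\to K$ there is a subspace $V$ with $\dim V\le\delta^4d_i$ and $\|P_{V^\perp}Q_{k_i}\Phi\|_2\le e_i$.
\end{proposition}

\begin{proof}
Define $R_0=2(m+1)\delta^{-4}$ and $R_{i+1}=9^{k_i}\delta^{-4}R_i^2$. Since $k_i\le2^i$,
\[
\delta^{-4}R_i\le(3^i\delta^{-4}R_0)^{2^i}\le d_i.
\]
We prove the claim by induction, with the dimension bound $R_i$. The case $i=0$ is Lemma~\ref{lem:one}. Assume it for $i$, and write $k,R,e$ for $k_i,R_i,e_i$.

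Each row $\widetilde\Phi(\cdot,y)$ takes values in $K$. So there is an orthogonal projection $P_y$ of rank at most $R$ with
\[
\|(I-P_y)Q_k\widetilde\Phi(\cdot,y)\|_2\le e.
\]
It can be chosen measurably, using the leading eigenvectors of the second-moment matrix. Since $\widetilde\Phi$ is symmetric, $P_x$ does the same for the column at $x$.

Let $\bar P=\E P_X$ and $\theta=\delta^4/(9^kR)$. Let $V$ be spanned by the eigenvectors of $\bar P$ with eigenvalue above $\theta$, and put $\Pi=P_{V^\perp}$. Since $\operatorname{tr}\bar P\le R$, we have $\dim V\le R/\theta=R_{i+1}$. For independent $x,y\sim\gamma$,
\begin{equation}\label{eq:overlap}
\E\|P_x\Pi P_y\|_{\rm HS}^2=\operatorname{tr}(\Pi\bar P\Pi\bar P)\le\theta R.
\end{equation}

Consider
\[
U=\Pi P_yQ_k^x\widetilde\Phi,\qquad U'=\Pi P_xQ_k^y\widetilde\Phi,\qquad W=Q_k^xQ_k^y\Pi\widetilde\Phi.
\]
Applying (F1) to each row and column shows that $Q_k^x\widetilde\Phi$ and $Q_k^y\widetilde\Phi$ have $L^4$ norm at most $3^{k/2}$. By H\"older's inequality and~\eqref{eq:overlap},
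\[
\ip U{U'}\le3^k\sqrt{\theta R}=\delta^2\le e^2.
\]
On the other hand, $U=Q_k^xU$ and $U'=Q_k^yU'$. Hence
\[
\ip U{U'}=\ip{Q_k^xQ_k^yU}{Q_k^xQ_k^yU'}.
\]
Both vectors on the right lie within distance $e$ of $W$. Therefore
\[
e^2\ge\|W\|_2^2-2e\|W\|_2-e^2\ge\tfrac12\|W\|_2^2-3e^2.
\]
Thus $\|W\|_2\le3e$. Lemma~\ref{lem:split}, applied to $\Pi\Phi$, gives $\|\Pi Q_{k^+}\Phi\|_2\le Ae$.
\end{proof}

\begin{proposition}[Features from a net]\label{prop:features}
Let $\mathcal V$ be a finite $\rho$-net of $K$. For each $f\in\F$ there is a subspace $E$, spanned by at most $d_i$ points of $\mathcal V$, such that $\|Q_{k_i}(f-f_E)\|_2\le\rho+2e_i$.
\end{proposition}

\begin{proof}
Let $\Phi(x)$ be a point of $\mathcal V$ nearest to $\nabla f(x)$. Take a singular value decomposition $Q_{k_i}\Phi=\sum_lb_lp_l$. Here the $p_l$ are orthonormal scalar polynomials of degree at most $k_i$. The vectors $b_l=\E[p_l(X)\Phi(X)]$ are orthogonal and are listed by decreasing length. With $R=\delta^4d_i$, Proposition~\ref{prop:rank} gives $\sum_{l>R}|b_l|^2\le e_i^2$.

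Draw $t=\lceil R/\delta^2\rceil\le d_i$ independent points $x_j\sim\gamma$, and let $E$ be the span of the $\Phi(x_j)$. The vector $t^{-1}\sum_jp_l(x_j)\Phi(x_j)$ lies in $E$, and its mean squared distance from $b_l$ is at most $1/t$. So for some draw, $\sum_{l\le R}|P_{E^\perp}b_l|^2\le\delta^2$. By (F1),
\[
\|Q_{k_i}(f-f_E)\|_2\le\|P_{E^\perp}Q_{k_i}\nabla f\|_2\le\rho+\delta+e_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Choose
\begin{equation}\label{eq:choice}
i=\min\{j:k_j\ge64/\eps^2\},\qquad\delta=\frac{\eps}{20(12A)^i},\qquad m=m(\delta),\qquad\rho=\frac\eps8.
\end{equation}
Then $2^i\le C/\eps^2$ and $\eps^C\le\delta\le2^{-i}$. Proposition~\ref{prop:features} and (F1) give $\|f-f_E\|_2\le\rho+2e_i+\eps/8\le\eps$. The number of spanning points is at most $d_i\le M^{C/\eps^2}$.
\end{proof}

\subsection{Step 3: The Entropy Bound}

Counting all polynomials of degree $\eps^{-2}$ in these features would give the exponent $\eps^{-4}$. To obtain $\eps^{-2}$, we run a second recursion and reduce the dimension at each of its levels. Let $H_k(\rho)$ be the $\rho$-entropy of $Q_k\F$ in $L^2(\gamma)$.

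\begin{lem}[Doubling the degree squares the entropy]\label{lem:square}
For $k\ge1$ and $\rho>0$,
\[
H_{k^+}(A\rho)\le(2^k/\rho)^C\big(1+H_k(\rho)\big)^2.
\]
\end{lem}

\begin{proof}
We may assume $\rho\le1$, since otherwise the left side is zero. Let $\mathcal N$ be a smallest $\rho$-net of $Q_k\F$. For $f\in\F$, put $W_f=Q_k^xQ_k^y\widetilde f$.

\emph{A dictionary for the rows.} Let $\mu(y)$ be the mean of the row $\widetilde f(\cdot,y)$. Both $\mu$ and $\widetilde f(\cdot,y)-\mu(y)$ belong to $\F$. Choose $u_y\in\mathcal N$ within $\rho$ of $Q_k\widetilde f(\cdot,y)-\mu(y)$. Let $\mu'$ be $\mu$ clipped to $[-1/\rho,1/\rho]$, so that $\|\mu-\mu'\|_2\le\rho\|\mu\|_4^2\le C\rho$. Then $U_0(x,y)=\mu'(y)+u_y(x)$ satisfies
\[
\|U_0\|_2\le2,\qquad\|Q_k^yU_0-W_f\|_2\le C\rho.
\]
Take $\nu$ from Lemma~\ref{lem:mix} and put $U_1=\int T_t^yU_0\,d\nu(t)$. Then $\|U_1-W_f\|_2\le C\rho$.

Each $T_t^y$ averages rows. So all rows of $U_1$ lie in $2|\nu|/\rho$ times the absolutely convex hull of $\mathcal N\cup\{1\}$. This set does not depend on $f$. Take a $\rho$-net of it from (F5), and clip its members to $[-B,B]$, where $B=9^k/\rho$. The resulting dictionary $\mathcal A$ satisfies
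\begin{equation}\label{eq:dict}
\log(2|\mathcal A|)\le(2^k/\rho)^C\big(1+H_k(\rho)\big).
\end{equation}
Clipping is a contraction. It moves $W_f$ by at most $\|W_f\|_4^2/B\le\rho$, by (F1). Hence there is a function $U$, with all rows in $\mathcal A$, such that $\|U-W_f\|_2\le C\rho$. Since $W_f$ is symmetric, $U'(x,y)=U(y,x)$ is equally close to $W_f$, and it has all columns in $\mathcal A$.

\emph{Decoding from a few columns.} Let $t=\lceil B^4\rho^{-4}\log(2|\mathcal A|)\rceil$, and draw independent points $x_1,\dots,x_t\sim\gamma$. Fix an order on $\mathcal A$. For each $y$, let $\widehat U_f(\cdot,y)$ be the first $u\in\mathcal A$ that minimizes
\[
\sum_{j\le t}\big(u(x_j)-U'(x_j,y)\big)^2.
\]
Hoeffding's maximal inequality, applied for each $y$, gives
\[
\E\|\widehat U_f-U'\|_2^2\le\|U-U'\|_2^2+CB^2\sqrt{\log(2|\mathcal A|)/t}\le C\rho^2.
\]
So $\E\|\widehat U_f-W_f\|_2\le C_0\rho$ for a universal constant $C_0$. Given the draw, $\widehat U_f$ is determined by the $t$ columns $U'(x_j,\cdot)\in\mathcal A$. It therefore takes at most $|\mathcal A|^t$ values as $f$ varies.

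\emph{Counting.} Take finitely many $f\in\F$ whose projections $Q_{k^+}f$ are pairwise more than $A\rho$ apart. If $A$ is large enough, Lemma~\ref{lem:split} shows that their functions $W_f$ are pairwise more than $4C_0\rho$ apart. By Markov's inequality, some draw has $\|\widehat U_f-W_f\|_2\le2C_0\rho$ for at least half of them. For that half, the $\widehat U_f$ are distinct. So the family has at most $2|\mathcal A|^t$ members. A maximal such family gives an $A\rho$-net, and~\eqref{eq:dict} completes the proof.
\end{proof}

\begin{proposition}\label{prop:entropy}
For $0<\eps\le1/2$,
\[
H(\eps)\le\big(1+D(\eps/8)\big)\Big(\frac{m(\eps^C)+2}\eps\Big)^{C/\eps^2}.
\]
\end{proposition}

\begin{proof}
Set $\eta_0=\delta$ and $\eta_{i+1}=2A(\delta+2e_i+\eta_i)$, so that $\eta_i\le(12A)^i\delta$. Let $h_i$ be the supremum of $1+H_{k_i}(\eta_i)$ over all spaces with $m(\delta)\le m$ and \emph{dimension at most $d_i$}.

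Consider a space with $m(\delta)\le m$ of any dimension. The function $f_E$, viewed on $E$, is centred and $1$-Lipschitz for the restricted norm. Proposition~\ref{prop:features} uses at most $\exp(d_iD(\rho))$ subspaces. Cover the class on each subspace, and double the radius to move the centres into $Q_{k_i}\F$. This gives
\begin{equation}\label{eq:reduce}
1+H_{k_i}\big(2(\rho+2e_i+\eta_i)\big)\le d_iD(\rho)+h_i.
\end{equation}

Now suppose the dimension is at most $d_{i+1}$. Then $D(\delta)\le d_{i+1}\log(3/\delta)$, so $d_iD(\delta)\le M^{31\cdot2^i}$. Put $t_i=\max\{h_i,M^{31\cdot2^i}\}$. Inequality~\eqref{eq:reduce} with $\rho=\delta$, followed by Lemma~\ref{lem:square}, yields
\[
t_{i+1}\le(2^{2^i}/\delta)^C\,t_i^2.
\]
Since $Q_1\F$ is isometric to $K$, we have $h_0\le1+d_0\log(3/\delta)$, and so $t_0=M^{31}$. Therefore
\[
2^{-i}\log t_i\le31\log M+Ci+C\log(1/\delta)\le C\log M.
\]

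Finally, apply~\eqref{eq:reduce} with the choices~\eqref{eq:choice}. The radius is at most $3\eps/4$, and the right side is at most $(1+D(\eps/8))M^{C/\eps^2}$. Each $f\in\F$ is within $\eps/8$ of $Q_{k_i}f$. So the net lifts to an $\eps$-net of $\F$.
\end{proof}

\subsection{Step 4: From Entropy to Samples}

This step is standard; cf.~\cite{YB}.

\begin{lem}\label{lem:stat}
For $0<\eps\le1/2$,
\[
H(4\eps)-2\le\NN(\eps)\le1+C\eps^{-4}H(\eps/2).
\]
The same holds for the entropy and sample complexity of any subclass of $\F$.
\end{lem}

\begin{proof}
Take $f$ uniform on a maximal family $\mathcal P$ with pairwise distances above $4\eps$. An estimator of risk at most $\eps^2$ identifies $f$ with probability at least $3/4$. Since $\|f\|_2\le1$, the mutual information between $f$ and the data is at most $N/2$. Fano's inequality gives $\frac34\log|\mathcal P|\le N/2+\log2$, which proves the lower bound.

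Let $\hat f$ be the least squares estimator over a smallest $(\eps/2)$-net. For $f'$ in the net, put $u=f'-f$ and
\[
Z(f')=\sum_n\big(u(X_n)^2-2\zeta_nu(X_n)\big).
\]
Since $\|u\|_4\le C$, for $0<\lambda\le1/4$ we have
\[
\E e^{-\lambda Z(f')}\le\big(\E e^{-\lambda u(X)^2/2}\big)^N\le\exp\big(-N\lambda\|u\|_2^2/2+CN\lambda^2\big).
\]
Divide by the right side, sum over the net, and apply Jensen's inequality to the term $f'=\hat f$. As $\hat f$ minimizes $Z$, we have $\E Z(\hat f)\le N\eps^2/4$. Hence
\[
\E\|\hat f-f\|_2^2\le\frac{\eps^2}2+C\lambda+\frac{2H(\eps/2)}{\lambda N}.
\]
Take $\lambda=c\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:entropy}, at accuracy $\eps/2$, with Lemma~\ref{lem:stat}.
\end{proof}

\subsection{Proofs of Optimality}

The definition of $m(\delta)$ gives a Euclidean ball inside a \emph{projection} of $K$. To build Lipschitz functions, we need such a ball close to $K$ itself.

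\begin{lem}[Straightening]\label{lem:straight}
Let $0<\delta,\eta\le1$. There are a subspace $E$ of dimension $\lfloor c\eta^3m(\delta)\rfloor$ and a number $a\ge c\delta/\log(2/(\eta\delta))$ such that every point of $aS_E$ is within Euclidean distance $a\eta$ of $K$.
\end{lem}

\begin{proof}
We may assume $m=m(\delta)\ge1$. Let $E_0$ attain $m(\delta)$. By Hahn--Banach, each $\theta\in S_{E_0}$ has some $v(\theta)\in K$ with $P_{E_0}v(\theta)=\delta\theta$. We take the one of least Euclidean length.

Let $\xi,\xi'$ be independent standard Gaussians on $E_0$. Put $\Phi(\xi)=v(\xi/|\xi|)$ and $B=\E[\Phi(\xi)\xi^\top]$. Then $P_{E_0}B=\delta m^{-1}\E|\xi|\,I$. Since $\E|\xi|\ge\sqrt{m/2}$, all singular values of $B$ are at least $b=\delta/\sqrt{2m}$. Thus $J=b(B^\top B)^{-1/2}$ is a contraction, and $BJ=bO$ for an isometric embedding $O:E_0\to\R^d$. The map
\[
\Phi_1(\xi)=\E_{\xi'}\Phi\big(J\xi+(I-J^2)^{1/2}\xi'\big)
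\]
takes values in $K$, and its first Hermite component is $bO\xi$.

With $\nu_1$ from Lemma~\ref{lem:mix}, put $\Phi_2=(2L)^{-1}\int T_t\Phi_1\,d\nu_1(t)$. This map takes values in $K$, because $K$ is symmetric and convex. It is within $2^{-L}$ of $(b/2L)O\xi$ in $L^2$. Averaging over $|\xi|$, we obtain points
\[
aO\theta+w(\theta)\in K,\qquad a=\frac{b\,\E|\xi|}{2L}\ge\frac\delta{4L},\qquad\E_\theta|w(\theta)|^2\le4^{-L}.
\]
Choose $L=\lceil C\log(2/(\eta\delta))\rceil$ so that $2^{1-L}\le a\eta/2$. The set $\{\theta:|w(\theta)|\le a\eta/2\}$ then has measure at least $3/4$. Apply (F4) to this set with distance $\eta/2$, and let $E$ be the image under $O$ of the resulting subspace.
\end{proof}

For an $n$-dimensional subspace $E$, take $\varphi:S_E\to\R^{n_k}$ from (F7). Let $h$ be a standard Gaussian vector in $\R^{n_k}$, and write
\[
h(z)=\ip h{\varphi(z)},\qquad\hat x=\frac{P_Ex}{|P_Ex|},\qquad G_h(x)=h(\hat x).
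\]
Each $G_h$ has mean zero. As a random element of $L^2(\gamma)$, $G_h$ is Gaussian and satisfies $\E\|G_h\|_2^2=1$. Its covariance has operator norm $1/n_k$.

\begin{lem}[Envelopes with random labels]\label{lem:env}
There are universal constants $c_1,C_1$ with the following property. Let $\eta=c_1/k$ and $n=\dim E\ge C_1k$. Suppose every point of $aS_E$ is within $a\eta$ of $K$, and put $s=a/\sqrt{8k}$. Then there are $1$-Lipschitz functions $f_h$ with
\[
\E\ip{f_h}{G_h}\ge s/2,\qquad\sup_x|f_h(x)-f_{h'}(x)|\le s\sup_z|h(z)-h'(z)|.
\]
\end{lem}

\begin{proof}
Let $T$ be an $\eta$-net of $S_E$ with $|T|\le(3/\eta)^n$. For $\theta\in T$, choose $v_\theta=a\theta+w_\theta\in K$ with $|w_\theta|\le a\eta$. The seminorm $\|x\|_0=\max_{\theta\in T}|\ip{v_\theta}x|$ is at most $\|x\|$. Define the envelope
\[
f_h(x)=\max_{z\in T}\big\{s\,h(z)-\|x-\sqrt n\,z\|_0\big\}.
\]
It is $1$-Lipschitz in $x$ and depends on $h$ as claimed. Let $z^*=z^*(x,h)$ be a maximizer. We show that $z^*$ is close to $\hat x$.

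For every $z\in T$, the numbers $\|x-\sqrt n\,z\|_0$ and $a\sqrt n\,|\hat x-z|$ differ by at most
\[
\Delta(x)=a\eta\big(|P_Ex|+2\sqrt n\big)+\max_{\theta\in T}|\ip{w_\theta}x|+a\big||P_Ex|-\sqrt n\big|.
\]
The Gaussian maximal inequality gives $\E\Delta\le Ca\big(\eta\sqrt{n\log(3/\eta)}+1\big)$. Compare $z^*$ with a point of $T$ within $\eta$ of $\hat x$. That point does not depend on $h$, so
\begin{equation}\label{eq:z1}
\E\big[s\,h(z^*)-a\sqrt n\,|\hat x-z^*|\big]\ge-a\eta\sqrt n-2\E\Delta.
\end{equation}

By (F7), $1-\mathsf P_k(\ip z{z'})\le k|z-z'|^2$. So the increments of $s\,h(z)$ are dominated by those of $\frac a2\ip\xi z$, where $\xi$ is standard Gaussian on $E$. Applying (F2) for each fixed $x$ gives
\begin{equation}\label{eq:z2}
\begin{aligned}
\E\Big[s\,h(z^*)-\frac{a\sqrt n}2|\hat x-z^*|\Big]
&\le\frac a2\,\E\max_{z\in T}\big(\ip\xi{z-\hat x}-\sqrt n\,|z-\hat x|\big)\\
&\le a\,\E(|\xi|-\sqrt n)_+\le a.
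\end{aligned}
\end{equation}
Subtract~\eqref{eq:z1} from~\eqref{eq:z2}. For suitable $c_1$ and $C_1$, we obtain
\[
\E|\hat x-z^*|\le C\big(\eta\sqrt{\log(3/\eta)}+n^{-1/2}\big)\le\frac1{2\sqrt{2k}}.
\]

The gradient of $f_h(x)$ in $h$ equals $s\varphi(z^*)$ almost everywhere. Integrate by parts in $h$, and use $\min\{2,kt^2\}\le\sqrt{2k}\,t$ for $t\ge0$. This gives
\[
\E\ip{f_h}{G_h}=s\,\E\,\mathsf P_k(\ip{z^*}{\hat x})\ge s\big(1-\sqrt{2k}\,\E|\hat x-z^*|\big)\ge s/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The contraction $Q_1$ maps $\F$ onto an isometric copy of $K$. So $H\ge D$, and (i) follows from Lemma~\ref{lem:stat}.

\emph{Samples.} If $c$ is small, the claim is trivial unless $m(\delta)\ge Ck^4$. In that case Lemmas~\ref{lem:straight} and~\ref{lem:env} apply, with $n\ge c\,m(\delta)/k^3$ and $s\ge16\eps$. Centre each $f_h$. This puts it in $\F$ and does not change $\ip{f_h}{G_h}$. Replacing $f_h$ by a nearest point of a smallest $(s/4)$-net of $\F$ gives
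\[
\frac s2\le\E\ip{f_h}{G_h}\le\frac s4+\sqrt{\frac{2H(s/4)}{n_k}}.
\]
Therefore $H(4\eps)\ge s^2n_k/32\ge\eps^2(n/k)^k$. Now apply Lemma~\ref{lem:stat}.

\emph{Features.} Use the same construction with harmonics of degree two. We may assume $m(\delta)\ge C$, and then $n\ge c\,m(\delta)$ and $s\ge16\eps$. Here $h(z)=z^\top Sz$, where $S$ is the traceless part of a GOE matrix on $E$ whose entries have variance of order one. In particular, $\E\|S\|_{\rm op}\le C\sqrt n$.

Extend $S$ by zero to $\R^d$ and put $G_h'(x)=x^\top Sx/n$. This function equals $G_h(x)|P_Ex|^2/n$, so $\|G'_h-G_h\|_2=\sqrt{2/n}\,\|G_h\|_2$. It is a pure Hermite component of degree two. Hence every subspace $V$ of dimension at most $r$ satisfies
\[
\|(G'_h)_V\|_2=\frac{\sqrt2\,\|P_VSP_V\|_{\rm HS}}n\le\frac{\sqrt{2r}\,\|S\|_{\rm op}}n.
\]
Take $r=r(\eps)$, and for each $h$ take $V$ with $\|f_h-(f_h)_V\|_2\le\eps$. Since $\|f_h\|_2\le1$,
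\[
\frac s2\le\E\ip{f_h}{G_h}\le\sqrt{\frac2n}+2\eps+C\sqrt{\frac rn}.
\]
Thus $r+1\ge cs^2n\ge c\eps^2m(\delta)$.
\end{proof}

If $E$ attains $m(\delta)$, Jensen's inequality gives $\E\|X\|\ge\E\|P_EX\|\ge\delta\sqrt{m(\delta)/2}$. We record this as
\begin{equation}\label{eq:mw}
m(\delta)\le2(\E\|X\|)^2/\delta^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We treat the random labels as part of the input. Apply Lemma~\ref{lem:env} to Euclidean $\R^n$, with $a=1$. Give $\R^n\times\R^{n_k}$ the norm
\[
\|(x,h)\|=\tfrac12\big(|x|+\sup_z|h(z)|\big)\le|(x,h)|.
\]
By (F2), its Gaussian mean is at most $C\sqrt{kn}$. So~\eqref{eq:mw} gives the bound on $m(\delta)$.

Let $F$ be the centred version of $(x,h)\mapsto f_h(x)/2$, and let $G(x,h)=h(\hat x)$. Then $F\in\F$, $\|G\|_2=1$ and $\ip FG\ge s/4$. Suppose $\|F-F_V\|_2\le s/8$ with $\dim V=r$. The gradient $\nabla_hF_V$ has length at most one and lies in a fixed subspace of dimension at most $r$. Since $\E[\varphi(\hat x)\varphi(\hat x)^\top]=I/n_k$, integration by parts gives
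\[
s/8\le\ip{F_V}G=\E\ip{\nabla_hF_V}{\varphi(\hat x)}\le\sqrt{r/n_k}.
\]
As $s^2=1/(8k)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For a subspace $E$, the condition $\|x\|\le\delta|x|$ on $E^\perp$ says that every point of $K$ is within distance $\delta$ of $E$.

\emph{Upper bound.} Take such an $E$ of dimension $g=g(\eps/2)$, and let $k=\lceil4/\eps^2\rceil$. By (F1), $\|f-Q_kf_E\|_2^2\le\eps^2/2$. The polynomial $Q_kf_E$ has at most $(g+1)^k$ coefficients in an orthonormal basis $(p_\alpha)$. Estimate each by $N^{-1}\sum_nY_np_\alpha(X_n)$. By (F1), each estimate has variance at most $C3^k/N$. The bound follows.

\emph{Lower bound.} Put $\delta=2\sqrt\eps$ and $g=g(\delta)$. Choose $v_1,\dots,v_g\in K$ greedily, each at distance at least $\delta$ from the span of its predecessors. Their Gram matrix has determinant at least $\delta^{2g}$ and trace at most $g$.

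Suppose $N\le g/2$, and let $gt$ be the sum of the $g-N$ smallest eigenvalues. The arithmetic--geometric mean inequality gives
\[
\delta^{2g}\le\Big(\frac gN\Big)^N\Big(\frac{gt}{g-N}\Big)^{g-N}\le2^gt^{g/2}.
\]
So $t\ge\delta^4/4>\eps^2$. The functions $\ip{v_j}\cdot\in\F$ have average squared distance at least $t$ from every $N$-dimensional subspace of $L^2(\gamma)$. Given the inputs, a linear estimator lies in one such subspace, which does not depend on $f$. Its worst-case risk therefore exceeds $\eps^2$.
\end{proof}

\subsection{Proofs of Examples}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
In finite dimension, insert~\eqref{eq:mw} and Sudakov's bound into Theorem~\ref{thm:main}.

In general, write $Z=\sum_j\xi_ja_j$ with independent standard normal $\xi_j$ and convergence in mean square~\cite{LT}. The partial sums $Z_d$ have no larger weak variance or mean norm than $Z$. Moreover, $f(Z_d)\to f(Z)$ in $L^2$, uniformly over $1$-Lipschitz $f$. So the entropy bound passes to the limit, with a different constant. The proof of Lemma~\ref{lem:stat} applies unchanged.
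\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(i) Here $\|x\|=|\Sigma^{1/2}x|_p$, where $|\cdot|_p$ is the $\ell^p$ norm. If $E$ attains $m=m(\delta)$, then $|y|_p\ge\delta|y|$ on the $m$-dimensional space $\Sigma^{1/2}E$. An extreme point $y$ of the $\ell^\infty$ unit ball of that space has at least $m$ coordinates of modulus one. Hence
\[
\delta\le\frac{|y|_p}{|y|}\le\Big(\frac{|y|_\infty}{|y|}\Big)^{1-2/p}\le m^{1/p-1/2}.
\]
Next, $K$ is a contraction of the $\ell^q$ unit ball, where $1/p+1/q=1$. Keeping the $t$ largest coordinates of a vector in that ball leaves a Euclidean error of at most $t^{1/2-1/q}$. Counting supports and discretizing gives $D(\delta)\le\delta^{-C_p}\log(2d)$ for $\delta\le1/2$. Apply Theorems~\ref{thm:main} and~\ref{thm:junta}.

(ii) Use $\E\|X\|\le\sqrt{2\log(2d)}$ in Corollary~\ref{cor:banach}.

(iii) Let $E$ attain $m=m(\delta)$, and let $\xi=(\xi_1,\dots,\xi_b)$ be standard Gaussian on $E$. The numbers $t_j=\E|\xi_j|^2$ are at most $s$ and sum to $m$. Thus
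\[
\delta^4m^2\le\E\max_j|\xi_j|^4\le3\sum_jt_j^2\le3sm,
\]
so $m(\delta)\le3s/\delta^4$. The set $K$ is the convex hull of $b$ Euclidean balls of dimension $s$. Applying (F5) to nets of these balls gives $D(\delta)\le C\delta^{-2}(s\log(C/\delta)+\log b)$. Apply Theorem~\ref{thm:main}.

(iv) Unit vectors satisfy $|\otimes_ju_j-\otimes_jv_j|^2\le\sum_j|u_j-v_j|^2$. So (F2) gives $\E\|X\|\le t\sqrt s$, and Corollary~\ref{cor:banach} applies.

In each case of the final claim, $K$ contains an orthonormal basis. Hence $g(\delta)\ge(1-\delta^2)d$, and Proposition~\ref{prop:linear} gives $\NN_{\rm lin}(1/8)\ge d/4$.
\end{proof}

\end{document}
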